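# Online Minimum-Energy Routing and Scheduling with (Dis)economies of Scale

Claude

*Autonomous unpublished manuscript*

***Abstract*—Data transfers arrive over time in an undirected $n$-node network, each announcing a source, a sink, a volume and a deadline. A link $e$ that is awake at speed $x$ draws power $c_e(\sigma+x^\alpha)$. A sleeping link draws none, but waking it costs $c_e\omega$. The constant $\alpha>1$ and the parameters $\sigma,\omega>0$ are common to all links. The task is to route and schedule the transfers with minimum total energy. If all transfers share one short time window, this is uniform network design with (dis)economies of scale. On a single link, it is speed scaling with a sleep state.**

**We give a randomized online algorithm for the combined problem, in a fluid model with unbounded speeds, no latency and free storage at nodes. Its competitive ratio against an oblivious adversary is $O(\log^{\alpha+4}n\log\log n)$, regardless of the number of transfers, their volumes, their windows, $\sigma$ and $\omega$. To our knowledge, no polylogarithmic ratio was known even offline. Every transfer follows a single path and is stored at no more than one intermediate node. This one stop is necessary: schedules that never store data in transit can need $\Omega(n^{(\alpha-1)/(2\alpha-1)})$ times the optimal energy, even offline and on a tree.**

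**The main tool is an online rounding of fractional link capacities that works for time-varying loads. It adds randomly chosen links to a low-stretch spanning tree and pays for the cycles they close. Every other link in use is then a bridge, so the remaining scheduling problem takes place on a tree.**

***Index Terms*—online algorithms; energy-efficient networks; speed scaling; sleep states; deadlines.**

## I. Introduction

We study how to move data through a network on time and with little energy. Each transfer has two endpoints, a volume and a window of time. The operator chooses the routes, the times at which data moves, the speeds of the links, and when the links sleep.

Two special cases of this problem have been studied extensively. The first has a network but no time. Andrews, Antonakopoulos and Zhang [1] route a fixed traffic matrix when a link $e$ with load $x>0$ costs

$$f_e(x)=c_e(\sigma+x^\alpha),\qquad \alpha>1. \tag{1}$$

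The term $\sigma$ rewards sharing links and the term $x^\alpha$ rewards spreading traffic, a combination they call *(dis)economies of scale*. They obtain a polylogarithmic approximation. The second case has time but no network. Yao, Demers and Shenker [2] schedule jobs with deadlines on one speed-scalable device, and Irani, Shukla and Gupta [3] add a sleep state with a wake-up cost. Both models admit constant competitive ratios.

The energy bill of a network depends on both aspects, and running a static algorithm at every instant does not control it. If each transfer is spread evenly over its window, a trickle of data can keep a long path awake for a long time. If transfers are synchronized so that links can sleep, they may overload a common bottleneck. When windows are too short for sleeping to pay off, many successive traffic matrices must share one set of links, and this set has to be built before the later matrices are known.

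### A. Model and Results

The network is a connected simple undirected graph $G=(V,E)$ with $n\ge2$ nodes and coefficients $c_e>0$. All links start asleep. Link $e$ pays $c_e\omega$ each time it wakes, and it draws power $c_e(\sigma+x^\alpha)$ while awake at speed $x\ge0$. As in [1], the model is *uniform*: the constant $\alpha>1$ and the parameters $\sigma,\omega>0$ are the same for all links. Speeds are unbounded, waking and propagation take no time, and storage at nodes is free.

Transfer $i$ has a source $s_i$, a sink $t_i\ne s_i$, a volume $w_i>0$ and a window $I_i=[r_i,d_i]$ with $0\le r_i<d_i$. A *schedule* gives it a simple $s_i$–$t_i$ path $P_i$. For each $e\in P_i$, it also gives a nonnegative rate function that is supported in $I_i$ and has integral $w_i$. These functions must be *causal*: at no time has a link forwarded more of the transfer than its predecessor on $P_i$. The speed of a link is the sum of its rates, and must be zero while the link sleeps.

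A transfer *stops* at an inner node of $P_i$ if its rate functions on the two adjacent links differ. A transfer without stops is thus a virtual circuit.

An online algorithm learns all parameters of transfer $i$ at time $r_i$. The input is fixed in advance, that is, the adversary is oblivious. We compare against offline schedules with any number of stops.

Our main result, Theorem 14, is a randomized online algorithm that meets every deadline and is $O(\log^{\alpha+4}n\log\log n)$-competitive in expected energy. Each transfer stops at most once, and a transfer whose window has length at most $\omega/\sigma$ does not stop at all. The same ratio holds when both the algorithm and the offline schedule may split transfers over several paths (Corollary 15). By Proposition 1, forbidding stops altogether makes a polynomial loss unavoidable.

The problem of [1] is, up to a factor 2, the case in which $\omega=\sigma$ and every window is $[0,1]$. Some dependence on $n$ is also necessary. Present the terminals of an online Steiner tree instance as tiny transfers to the root, with disjoint windows inside $[0,\omega/\sigma]$. Wake-up costs then dominate, and the $\Omega(\log n)$ lower bound for that problem [4] carries over.

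### B. Related Work

For $k$ permanent demands under (1), Antoniadis et al. [5] give an $O(\log^\alpha k)$-approximation and an $\tilde O(\log^{3\alpha+1}k)$-competitive algorithm. Krishnaswamy et al. [6] treat costs on nodes. Non-uniform costs and more general requests are studied in [7], [8], with ratios polynomial in the startup cost; see also [9]. These models have no deadlines, and their demands never end.

Wang et al. [10] combine routing, deadlines, speed scaling and powering down. Their algorithm is offline, and its ratio is polynomial in the number of flows. Andrews et al. [11] trade energy against delay for steady flows in a power-down model without speed scaling. Azar and Touitou [12] give an $O(\log n)$-competitive algorithm for Steiner forest with deadlines, where service is instantaneous and requests have no volume. Our one-stop phenomenon has an analogue in vehicle routing: in dial-a-ride, one preemption per object is within a polylogarithmic factor of unlimited preemption [13].

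Several of our ingredients come from earlier work. Flattening a job over its window is the average-rate rule of [2], and greedy routing under convex costs is analyzed in [14]. Step 1 of Section III-B is related to online covering with sums of norms [15]. Buying capacity for a random sample of the traffic is the idea behind [5], and adding sampled edges to a low-stretch tree is familiar from Laplacian solvers [16]. We also use exponential link prices [17], the girth argument of [18], and earliest-deadline service under geometric budgets as in [12].

The sampling in [5] is applied to demands, whose loads add up. We cannot do the same, because transfers at different times share a link without congesting it. We sample increments of link capacity instead, and Section III-B shows how to pay for connecting them.

### C. A Hard Example

The following example shows that circuits, which suffice in the static problem, do not suffice over time.

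**Proposition 1.** *For every even $n\ge4$, there is an instance on an $n$-node tree with $c_e=\sigma=\omega=1$ in which every schedule without stops uses $\Omega(n^{(\alpha-1)/(2\alpha-1)})$ times the energy of some schedule with one stop per transfer.*

*Proof:* Take a central link $uv$, with $k$ leaves attached to $u$ and $k$ leaves attached to $v$. From each leaf of $u$ to each leaf of $v$ there is a transfer of volume $1/k$ with window $[0,2k]$. Divide time into unit slots.

In slot $j$, let the $j$th leaf of $u$ send all its data to $v$. In slot $k+j$, let $v$ deliver all data addressed to its $j$th leaf. This uses energy at most $9k$.

Now forbid stops, and consider a slot in which volume $y$ crosses $uv$. If $\ell$ leaf links carry traffic in the slot, then at most $\ell^2$ transfers move, so $\ell\ge\sqrt{ky}$. An awake interval of length $L$ costs at least $1+L$ and meets at most $L+2$ slots. We may therefore charge $\sqrt{ky}/2$ to the slot for its leaf links, and by convexity another $y^\alpha$ for the central link. For every $y>0$,

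$$\max\{\sqrt{k/y},\,y^{\alpha-1}\}\ge k^{(\alpha-1)/(2\alpha-1)}.$$

The volumes $y$ sum to $k$, so the energy is at least $\frac k2\,k^{(\alpha-1)/(2\alpha-1)}$. ∎

## II. Overview

We choose units so that $\sigma=\omega=1$ and cut time into unit *slots*. Up to a constant factor, a link then pays $c_e$ for each slot in which it is used, plus the integral of $c_ex^\alpha$. A transfer that can fill whole slots at speed at least 1 covers its own fixed costs, and a greedy rule handles it.

For all other transfers we draw one low-stretch spanning tree $T$. Given the traffic of a time interval, we maintain a fractional routing and measure the load of each link by its $L_\alpha$ norm over the interval. As this norm grows, the link issues *tokens*. Each token receives a detour through the links available so far, and with a small probability it makes its own link available. The detours have essentially constant congestion. The added links and the cycles they close in $T$ form a *backbone*, which is cheap enough to keep awake throughout the interval.

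If the interval is one slot, we can also afford to wake the tree paths of the transfers, and we are done. In a longer interval, links outside the backbone must sleep most of the time. These links are bridges, so contracting the backbone leaves a tree. We split each route at a centroid of that tree, group the first legs by source, and group the second legs by sink. Each group travels in a random slot. The split is the transfer's only stop.

Treating every scale of window length separately would make the ratio depend on the time horizon. We do so for only $O(\log n)$ scales. Beyond them, all traffic that is not handled greedily fits on $T$, and an online rule decides when to send it.

## III. The algorithm

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ depending only on $\alpha$. Logarithms are binary, $m=|E|$, and $c(A)=\sum_{e\in A}c_e$. Let $M$ be a power of two that exceeds a suitable absolute constant and satisfies $n^2\le M=O(n^2)$.

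We use three standard inequalities. First, for $x,y\ge0$,

$$(x+y)^\alpha-x^\alpha\lesssim yx^{\alpha-1}+y^\alpha. \tag{2}$$

Second, Young's inequality gives $Cyx^{\alpha-1}\le x^\alpha/2+O(y^\alpha)$ for every constant $C$. Third, Rosenthal's inequality [19] states that independent nonnegative random variables $Y_j$ satisfy

$$\mathbf E\Big(\sum_jY_j\Big)^\alpha\lesssim\Big(\sum_j\mathbf EY_j\Big)^\alpha+\sum_j\mathbf EY_j^\alpha. \tag{3}$$

### A. Preprocessing

*a) Slots:* Measure time in units of $\omega/\sigma$, speed in units of $\sigma^{1/\alpha}$, and energy in units of $\omega$. Then $\sigma=\omega=1$. A slot is an interval $[j,j+1)$ with $j$ an integer. If link $e$ has speed function $x_e$ and carries positive volume in $N_e$ slots, define the *cost* of the schedule as

$$\sum_ec_e\Big(N_e+\int x_e^\alpha\Big).$$

As in Proposition 1, the cost is at most twice the energy. Our algorithm wakes a link when it is first needed in a slot and keeps it awake until the slot ends, so its energy is at most twice its cost. We therefore work with cost. Superposing $k$ schedules costs at most $k^{\alpha-1}$ times the sum of their costs.

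*b) Classifying transfers:* An interval is *dyadic* if it has the form $[j2^k,(j+1)2^k)$ for integers $j,k$. The *frame* $J_i$ of transfer $i$ is a longest dyadic interval inside $I_i$, so $|J_i|>|I_i|/4$. Let $a_i$ be the function equal to $w_i/|J_i|$ on $J_i$ and zero elsewhere. We call transfer $i$

- *short* if $|J_i|\le1$;
- *large* if $|J_i|\ge2$ and $w_i\ge1$;
- *medium* if $2\le|J_i|<M$ and $w_i<1$;
- *long* if $|J_i|\ge M$ and $w_i<1$.

Long transfers with the same source, sink and frame form a *family*. A long transfer is *light* if its volume and those of the earlier members of its family sum to at most 1. Otherwise it is *surplus*. All of this is known on arrival.

*c) Bounds on the optimum:* Fix any offline schedule, with cost $\mathsf{opt}$, paths $P_i^*$, speeds $x_e^*$ and slot counts $N_e^*$. We never use its causality. Put $b_e=\sum_{i:e\in P_i^*}a_i$.

**Lemma 2.** *The following hold.*

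1) $\sum_iw_i\,c(P_i^*)\le\mathsf{opt}$.
2) $\sum_ec_e\int b_e^\alpha\lesssim\mathsf{opt}$.
3) *For each power of two $L\ge1$, we have $\sum_Jc\big(\bigcup_{i:J_i\subseteq J}P_i^*\big)\lesssim\mathsf{opt}$, where $J$ ranges over the dyadic intervals of length $L$.*

*Proof:* The first claim follows by applying $x\le1+x^\alpha$ in the slots that a link uses.

For the second, fix $e$ and let $g=b_e^{\alpha-1}$. Let $\hat g(\tau)$ be the supremum of the averages of $g$ over intervals containing $\tau$. For every $\tau\in I_i$, the average of $g$ over $J_i$ is at most $4\hat g(\tau)$. Integrate this against the offline rate of $i$ on $e$, and sum over $i$, to get

$$\int b_e^\alpha=\sum_{i:e\in P_i^*}\int a_ig\le4\int x_e^*\,\hat g.$$

The Hardy–Littlewood maximal theorem [20] gives $\int\hat g^{\,p}\le C_p\int g^p$ for $1<p<\infty$. Take $p=\alpha/(\alpha-1)$. By Hölder's inequality, the right side above is $\lesssim(\int(x_e^*)^\alpha)^{1/\alpha}(\int b_e^\alpha)^{1-1/\alpha}$. Hence $\int b_e^\alpha\lesssim\int(x_e^*)^\alpha$.

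For the third, suppose that $e\in P_i^*$ and $J_i\subseteq J$. The window $I_i$ is shorter than $4L$, and it meets both $J$ and a slot used by $e$. Each such slot thus accounts for $O(1)$ intervals $J$. ∎

*d) Routing large and surplus transfers:* All members of a family have arrived by the start of its frame. At that time we pack the surplus members greedily into bundles of volume below 2, all but the last of volume at least 1. A family of total volume $U$ has bundles only if $U>1$, so it has at most $2U$ of them.

A *shipment* is either a large transfer or a bundle, and we treat a bundle as having volume exactly 2. For a shipment with volume $w$ and frame $J$, let $D$ be the largest power of two not exceeding $\min\{w,|J|\}$. Let $\rho=w/D\ge1$, and divide $J$ into blocks of length $D$. At the start of $J$, we reserve rate $\rho$ along one path during one block, and the shipment travels there without stopping. We choose the path and block that least increase $\Phi=\sum_ec_e\int y_e^\alpha$, where $y_e$ is the total rate reserved for shipments on $e$.

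**Lemma 3.** *The shipments cost $O(\mathsf{opt})$.*

*Proof:* We have $y_e\ge1$ throughout each slot in which $e$ is used, so the cost is at most $2\Phi$. Let $y_e$ now denote the final reservation. By (2), using link $e$ in a uniformly random block would increase $\Phi$ in expectation by

$$\lesssim c_e\Big(\frac w{|J|}\int_Jy_e^{\alpha-1}+D\rho^\alpha\Big).$$

For a large transfer $i$, compare the greedy choice with the path $P_i^*$. Either $D=|J|$ or $\rho<2$, so $D\rho^\alpha\lesssim\int a_i^\alpha+w_i$.

For a bundle, $D\rho^\alpha=2$. Compare the greedy choice with the path $P_i^*$ of a member $i$ of the family, drawn with probability $w_i/U$. Over all bundles, $i$ is drawn at most $2w_i$ times in expectation.

Summing these bounds and using $\sum_{i:e\in P_i^*}a_i^\alpha\le b_e^\alpha$, we obtain

$$\Phi\lesssim\sum_ec_e\int\big(b_ey_e^{\alpha-1}+b_e^\alpha\big)+\sum_iw_i\,c(P_i^*).$$

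Young's inequality and Lemma 2 complete the proof. ∎

*e) A spanning tree:* For a spanning tree $T$, let $T_e$ be the tree path between the ends of link $e$, and let $T_i$ be the tree path between $s_i$ and $t_i$.

**Theorem 4** ([21]; see also [22])**.** *One can sample in polynomial time a spanning tree $T$ of $G$ such that $\mathbf E\,c(T_e)\le\xi c_e$ for every link $e$, where $\xi=O(\log n\log\log n)$.*

We sample $T$ once, at the outset. Since $T_i\subseteq\bigcup_{e\in P_i^*}T_e$, every fixed set $S$ of transfers satisfies

$$\mathbf E\,c\Big(\bigcup_{i\in S}T_i\Big)\le\xi\,c\Big(\bigcup_{i\in S}P_i^*\Big),\qquad \mathbf E\sum_{i\in S}w_i\,c(T_i)\le\xi\,\mathsf{opt}. \tag{4}$$

Call a link set $H$ *closed* if $T_e\subseteq H$ for every $e\in H$. In that case every link of $T\setminus H$ is a bridge of $T\cup H$. This gives the *bridge property*: outside $H$, a simple path in $T\cup H$ uses exactly the same links as the tree path between its ends.

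### B. Routing within one interval

Fix an interval $J$. For functions on $J$, let $\langle f,g\rangle$ be the average of $fg$, and let $\|f\|=(\frac1{|J|}\int_Jf^\alpha)^{1/\alpha}$. Transfers with frames inside $J$ arrive one at a time. Each must immediately receive a path $P_i$, on which it places the rate $a_i$. Our benchmark is

$$F^*=\sum_ec_e\big(\|\beta_e\|+\|\beta_e\|^\alpha\big),$$

where $\beta_e$ is the sum of $a_i$ over those arriving transfers that have $e\in P_i^*$. Each arrival is processed in three steps.

*a) Step 1:* We update a fractional routing, which depends neither on $T$ nor on any other random choice. Split the transfer into $M$ *pieces*. Placing a piece on link $e$ adds $a_i/M$ to a function $x_e$, and adds $\|a_i\|^\alpha/M$ to a number $v_e$. Both start at zero. The pieces are placed in turn, each on an $s_i$–$t_i$ path that least increases

$$F=\sum_ec_e\big(\psi(\|x_e\|^\alpha)+\|x_e\|^\alpha+v_e\big),\qquad\psi(u)=(M^{-\alpha}+u)^{1/\alpha}-\frac1M.$$

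**Lemma 5.** *The final value of $F$ is $O(\log n)F^*$.*

*Proof:* We bound the increase due to a piece of $i$ by the increase it would cause on $P_i^*$. Let $z_e=\max\{1/M,\|x_e\|\}$ at that moment. The function $\psi$ is concave, and $\psi'(\|x_e\|^\alpha)\le z_e^{1-\alpha}\le M^{\alpha-1}$. By (2), link $e\in P_i^*$ would contribute

$$\lesssim\frac{c_e}M\Big(\|a_i\|^\alpha+\langle a_i,x_e^{\alpha-1}\rangle+z_e^{1-\alpha}\langle a_i,x_e^{\alpha-1}\rangle\Big).$$

Fix $e$, let $\bar x_e$ be the final value of $x_e$, and sum over all pieces of transfers with $e\in P_i^*$. The first terms total at most $c_e\|\beta_e\|^\alpha$. By Hölder's inequality, the second terms total at most $c_e\|\beta_e\|\,\|\bar x_e\|^{\alpha-1}$. The same bound covers the third terms with $z_e\ge1$.

The remaining third terms fall into $\log M$ phases, each of the form $z\le z_e<2z$. Within a phase, $x_e$ is pointwise at most its last value in that phase, whose norm is below $2z$. By Hölder's inequality, the phase contributes at most $2^{\alpha-1}c_e\|\beta_e\|$. Altogether,

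$$F\lesssim F^*\log n+\sum_ec_e\|\beta_e\|\,\|\bar x_e\|^{\alpha-1}.$$

Since $\sum_ec_e\|\bar x_e\|^\alpha\le F$, Young's inequality gives the claim. ∎

*b) Step 2:* Let $\zeta_e=\max\{\|x_e\|,v_e\}$. Link $e$ is *heavy* if $\zeta_e>1$. Its *level* is the least integer $k\ge0$ with $\zeta_e\le2^k/M$. If Step 1 has raised the level of a non-heavy link to $k\ge1$, that link issues $2^k$ new tokens. Over the whole run, $e$ issues at most $4M\zeta_e$ tokens, and it issues none if $\zeta_e\le1/M$.

We maintain a subgraph $Q$, initially $T$, and a collection of paths called *detours*. Let $\gamma_h$ be the number of detours through link $h$, divided by $M$. The *price* of $h$ is $\lambda_h=M^{\gamma_h}$. Tokens are handled one by one, using a probability $\theta=\Theta(\log^3n/M)$ that we fix below.

**Procedure 1** Handling a token of link $e$

```
if e is not in Q then
    give the token a least-price path in Q between the ends of e as its detour
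    update γ and λ along this path
    with probability θ, add e to Q
```

The analysis of the prices rests on a deterministic fact.

**Lemma 6.** *Let $\lambda$ be any positive link lengths, and let $e_1,\dots,e_k$ be distinct links outside $T$. Let $D_j$ be the distance between the ends of $e_j$ in $T\cup\{e_1,\dots,e_{j-1}\}$. Then $\sum_jD_j\le C_0\lambda(E)\log^2n$ for an absolute constant $C_0$.*

*Proof:* Put $g=2\lceil\log n\rceil+2$. We use the standard fact that a multigraph on $N\le n$ vertices with more than $2N$ edges has a cycle of at most $g$ edges. Loops and parallel pairs count as cycles.

Indices with $D_j\le4g\lambda_{e_j}$ contribute at most $4g\lambda(E)$. Indices with $D_j\le\lambda(T)/m$ contribute at most $\lambda(T)$. Since $D_j\le\lambda(T)$, the remaining indices fall into $O(\log n)$ ranges $r<D_j\le2r$ with $r\le\lambda(T)$. Fix one range, and note that each of its links has length below $r/(2g)$.

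Choose a maximal set of *centers* at pairwise tree distance greater than $r/(4g)$. The balls of radius $r/(8g)$ around them in $T$ are disjoint, so there are at most $8g\lambda(T)/r$ centers. Map each node to a center within tree distance $r/(4g)$. The links of the range then form a multigraph on the centers.

Suppose that this multigraph has a cycle of at most $g$ edges, and let $e_j$ be the one of largest index. The ends of $e_j$ are joined by at most $g-1$ earlier links and at most $g$ tree paths, each of length at most $r/(2g)$. This contradicts $D_j>r$. Hence the range has at most $16g\lambda(T)/r$ links, and it contributes at most $32g\lambda(T)$. ∎

Set $\theta=4C_0\log^2n\cdot(\ln M)/M$. This is at most 1 by our choice of $M$.

**Lemma 7.** *For every fixed $T$, the final prices satisfy $\mathbf E\,\lambda(E)\le2M$.*

*Proof:* Initially $\lambda(E)=m\le M$. A detour of current price $D$ increases $\lambda(E)$ by $(M^{1/M}-1)D\le2D(\ln M)/M$.

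Let $\Sigma$ be the sum of these values $D$ over all detours. Let $\Sigma'$ be the same sum over the tokens whose coin added a link to $Q$. Each $D$ is determined before its coin is tossed, so $\mathbf E\Sigma'=\theta\,\mathbf E\Sigma$. Prices only rise, so Lemma 6, applied with the final prices, gives $\Sigma'\le C_0\lambda(E)\log^2n$. Therefore

$$\mathbf E\,\lambda(E)\le M+\frac{2\ln M}{M\theta}\,C_0\log^2n\cdot\mathbf E\,\lambda(E)=M+\tfrac12\mathbf E\,\lambda(E).$$

The expectation is finite because the number of tokens is bounded. ∎

*c) Step 3:* Choose one of the transfer's $M$ pieces uniformly at random. On its path, replace each link $e$ that is neither heavy nor in $Q$, as follows.

- If $e$ has level 0, use $T_e$.
- If $e$ has level $k\ge1$, use the detour of a uniformly random token among its latest $2^k$. All of these have detours, since $e\notin Q$.

Erase cycles from the resulting walk to obtain a simple path $P_i$.

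The *backbone* $H$ is the union of $\{e\}\cup T_e$ over all links $e$ that end up heavy or in $Q\setminus T$. It is closed, and every $P_i$ lies in $T\cup H$. Let $y_h=\sum_{i:h\in P_i}a_i$.

**Theorem 8.** *For every link set $A$ determined by the input and $T$,*

$$\mathbf E\sum_{h\in H\cup A}c_h\big(1+\|y_h\|^\alpha\big)\lesssim\xi F^*\log^4n+\mathbf E\,c(A).$$

*Proof:* Using final values, put $c_e'=c_e+c(T_e)$ and

$$Z=\sum_{e:\zeta_e>1/M}c_e'\zeta_e.$$

If $\|x_e\|\ge1/M$, then $\psi(\|x_e\|^\alpha)\ge(2^{1/\alpha}-1)\|x_e\|$. Hence $\sum_{e:\zeta_e>1/M}c_e\zeta_e\lesssim F$. The numbers $\zeta_e$ do not depend on $T$, so $\mathbf EZ\lesssim\xi F$.

Now fix $T$. Heavy links contribute at most $Z$ to $c(H)$. A link outside $T$ enters $Q$ with probability at most $4M\zeta_e\theta$, and only if $\zeta_e>1/M$. Thus

$$\mathbf E\,c(H)\lesssim Z\log^3n. \tag{5}$$

Next, fix the coins of Procedure 1 as well. Steps 1 and 2 do not depend on Step 3, so the paths $P_i$ are now independent. Let $\pi_{ih}=\Pr[h\in P_i]$, and let $f_{ie}$ be the fraction of the pieces of $i$ that use $e$.

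The transfers that reach Step 3 while $e$ has level $k$ satisfy

$$\Big\|\sum_if_{ie}a_i\Big\|\le\frac{2^k}M,\qquad\sum_if_{ie}\|a_i\|^\alpha\le\frac{2^k}M.$$

For $k=0$, replacing $e$ therefore adds at most $1/M$, in each of these two measures, to each link of $T_e$. Over all $e$, a link receives at most $m/M\le1$ in this way. For $k\ge1$, the traffic is shared equally among $2^k$ tokens, so each token adds at most $1/M$ to each link of its detour. A union bound and the triangle inequality give

$$\Big\|\sum_i\pi_{ih}a_i\Big\|\le\|x_h\|+1+\gamma_h,\qquad\sum_i\pi_{ih}\|a_i\|^\alpha\le v_h+1+\gamma_h.$$

Apply (3) at each instant and average over $J$. This yields

$$\mathbf E\|y_h\|^\alpha\lesssim\|x_h\|^\alpha+v_h+1+\gamma_h^\alpha. \tag{6}$$

To bound the last term, note that $\gamma_h^\alpha\lesssim1+\lambda_h/M^2$. If $\gamma_h>0$, the bridge property puts $h$ in $\{e\}\cup T_e$ for some link $e$ that issued a token. Then $c_h\le c_e'\le MZ$. Averaging over the coins, Lemma 7 gives

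$$\mathbf E\sum_{h:\gamma_h>0}c_h\lambda_h/M^2\le2Z. \tag{7}$$

By (5), (6) and (7), the expectation in the theorem, conditioned on $T$, is $\lesssim F+Z\log^3n+c(A)$. Average over $T$ and apply Lemma 5. ∎

### C. Scheduling the remaining transfers

*1) Short transfers:* For each slot $J$, run Steps 1–3 on the short transfers whose frames lie in $J$. Transfer $i$ is sent along $P_i$ at rate $a_i$, without stopping.

**Lemma 9.** *The short transfers have expected cost $O(\xi\log^4n)\,\mathsf{opt}$.*

*Proof:* Consider one slot $J$, and let $A$ be the union of the paths $T_i$ of its transfers. By the bridge property, only links of $H\cup A$ are used, so Theorem 8 bounds the cost of the slot. Since $\|\beta_e\|\le1+\|\beta_e\|^\alpha$ and $\beta_e\le b_e$,

$$F^*\le c\Big(\bigcup_iP_i^*\Big)+2\sum_ec_e\int_Jb_e^\alpha.$$

By (4), $\mathbf E\,c(A)\le\xi\,c(\bigcup_iP_i^*)$. Sum over the slots and apply Lemma 2. ∎

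*2) Medium transfers:* The next lemma turns routes into a schedule in which the bridges are rarely awake. It is the only place where stops are introduced.

**Lemma 10.** *Let $J$ be a dyadic interval with $|J|\ge2$, and let $H$ be closed. Let $S$ be a set of transfers with $w_i<1$ and $J\subseteq I_i$, each given a simple path $P_i$ in $T\cup H$. Put $X_h=\sum_{i\in S:h\in P_i}w_i$. Then $S$ can be scheduled on these paths during $J$, with at most one stop per transfer, at expected cost*

$$\lesssim|J|\,c(H)+c\Big(\bigcup_{i\in S}T_i\Big)\log n+\sum_hc_h\Big(X_h+|J|\Big(\frac{X_h}{|J|}\Big)^\alpha\Big).$$

*Proof:* Contract the components of $H$ in $T\cup H$. The result is a tree with link set $T\setminus H$, in which each $P_i$ becomes a path. Decompose this tree by choosing a centroid, deleting it, and recursing on the remaining subtrees. The recursion has depth $O(\log n)$.

Assign each transfer to the first centroid chosen on its path. The whole path lies in the subtree for which that centroid was chosen. Split $P_i$ into two *legs*, possibly empty, at any node of $P_i$ that was contracted into the centroid.

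For each centroid, root its subtree there and sort its transfers by the depth-first order of their sources. Cut the list into consecutive groups of volume below 2, all but the last of volume at least 1. Each group independently picks a uniformly random slot in the first half of $J$. During that slot, each member $i$ crosses its first leg at rate $w_i$. Treat the second legs in the same way, sorting by sinks and using the second half of $J$.

A link of $H$ is used in at most $|J|$ slots. A link $h\notin H$ is used only if it lies in $\bigcup_{i\in S}T_i$, and it belongs to the subtrees of $O(\log n)$ centroids. For one such centroid, the first legs through $h$ are those whose sources lie below $h$. They are consecutive in the list, so the number of groups they meet is at most their volume plus 2. The same holds for second legs. Hence $h$ is used in at most $X_h+O(\log n)$ slots.

Finally, the speed of any link $h$ in a given slot is a sum of independent terms below 2, with total mean at most $2X_h/|J|$. By (3), its expected $\alpha$th power is $\lesssim X_h/|J|+(X_h/|J|)^\alpha$. Sum over the slots. ∎

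All medium transfers with frame $J$ are known at the start of $J$. At that time we route them by Steps 1–3 and schedule them by Lemma 10.

**Lemma 11.** *The medium transfers have expected cost $O(\xi\log^{\alpha+3}n)\,\mathsf{opt}$.*

*Proof:* Fix a frame $J$ with transfer set $S$. The functions $a_i$ are constant on $J$, so $\|y_h\|=X_h/|J|$. Let $A$ be the set of tree links $h$ with $\sum_{i\in S:h\in T_i}w_i>|J|$. Then $|J|\,c(A)\le\sum_{i\in S}w_i\,c(T_i)$.

Consider the last sum in Lemma 10. A link $h\in H\cup A$ contributes at most $|J|\,c_h(1+2\|y_h\|^\alpha)$. For every other link, the bridge property gives $X_h=\sum_{i\in S:h\in T_i}w_i\le|J|$. These other links therefore contribute at most $2\sum_{i\in S}w_i\,c(T_i)$ in total. By Theorem 8, the expected cost of the frame is

$$\lesssim\xi|J|F^*\log^4n+\mathbf E\sum_{i\in S}w_i\,c(T_i)+\log n\cdot\mathbf E\,c\Big(\bigcup_{i\in S}T_i\Big).$$

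Here $|J|F^*=\sum_{i\in S}w_i\,c(P_i^*)+\sum_ec_e\int_J\beta_e^\alpha$. The functions $\beta_e$ of all frames sum to at most $b_e$. By Lemma 2, the quantities $|J|F^*$ thus sum to $O(\mathsf{opt})$.

There are $O(\log n)$ frame lengths, so by (4) and Lemma 2 the other two terms sum to $O(\xi\log^2n)\,\mathsf{opt}$. Frames of equal length are disjoint. Superposing the different lengths loses a further factor $O(\log^{\alpha-1}n)$. ∎

*3) Light transfers:* These travel on their tree paths. We cannot confine them to their frames, because arbitrarily many nested windows can have disjoint frames.

Call the dyadic intervals of length $M$ *periods*, and number them consecutively. The *range* $R_i=[p_i,q_i]$ of a light transfer consists of the periods contained in $I_i$. The transfer is *available* from period $p_i$ on.

For a tree link $f$, let $\nu_f$ be the largest number of pairwise disjoint ranges among light transfers with $f\in T_i$. Any such transfer has a link $e\in P_i^*$ with $f\in T_e$. Its window overlaps one of the $N_e^*$ slots used by $e$, so its range contains the period of that slot or an adjacent period. Thus $\nu_f\le3\sum_{e:f\in T_e}N_e^*$, and

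$$\mathbf E\sum_{f\in T}c_f\nu_f\le3\xi\,\mathsf{opt}. \tag{8}$$

We first choose service times while ignoring volumes.

**Lemma 12.** *An online rule can mark each light transfer at the start of a period in its range, so that the sets $S_p$ marked in the periods $p$ satisfy*

$$\sum_pc\Big(\bigcup_{i\in S_p}T_i\Big)\lesssim\log^2n\sum_{f\in T}c_f\nu_f.$$

*Proof:* Put $i$ in class $j$ if the largest coefficient on $T_i$ lies in $(2^{j-1},2^j]$. A tree link is *relevant* to this class if its coefficient lies in $(2^{j-1}/n,2^j]$. Each link is relevant to $O(\log n)$ classes.

We treat each class separately, and measure coefficients in units of $2^{j-1}/n$. Each relevant link then costs more than 1, and together they cost less than $2n^2$. The other links on the paths of the class together cost less than $n$, while each of these paths has a relevant link costing more than $n$. So we may ignore the other links, losing a factor 2.

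A relevant link $f$ *ticks* at the start of period $p$ if some transfer $i$ of the class, marked or not, has $f\in T_i$ and $q_i=p$, and $f$ has not yet ticked during $R_i$. The ranges that cause successive ticks of $f$ are disjoint, so $f$ ticks at most $\nu_f$ times. Moreover, every relevant link of $T_i$ ticks during $R_i$.

A counter starts at zero and increases by $c_f$ whenever $f$ ticks. Let $K=\lceil\log(2n^2)\rceil$. A period with a tick has *rank* $k$ if $k$ is the largest integer in $[0,K]$ such that the counter reaches or passes a new multiple of $2^k$ in that period. In a period of rank $k$, sort the available unmarked transfers by $q_i$. Mark the longest prefix whose relevant links together cost at most $2^{k+1}$.

If the counter ends at $C$, then at most $C/2^k$ periods have rank $k$. The relevant links of the marked sets therefore cost at most $2(K+1)C$. Summing over the classes gives the stated bound.

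It remains to show that every transfer is marked in time. Suppose that a transfer $i$ with $q_i=d$ is unmarked after period $d$. Call a transfer *urgent* if its range ends by $d$. Let $[p,d]$ be the longest run of periods ending at $d$ such that each of them leaves some available urgent transfer unmarked. The run contains $R_i$, and hence a tick. By maximality, every urgent transfer that is unmarked at the start of the run has its range inside $[p,d]$.

Take a period of the run with the largest rank $k$. Its prefix ended just before an urgent transfer. That transfer and the prefix are all urgent, and their relevant links cost more than $2^{k+1}$. In particular, $k<K$. All of these links tick during $[p,d]$, so the counter passes a multiple of $2^{k+1}$ during the run. This contradicts the choice of $k$. ∎

We now account for volumes. For each ordered pair $(s,t)$, keep a queue of its available unsent light transfers. The marking rule runs independently of these queues. After the marking in a period, a queue is *active* if it contains a marked transfer or has volume at least 1. An active queue releases transfers in order of $q_i$, until it has released volume at least 3 or is empty. All transfers released in a period are sent during that period by Lemma 10, with $H=\emptyset$ and $P_i=T_i$.

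**Lemma 13.** *The light transfers meet their deadlines and have expected cost $O(\xi\log^3n)\,\mathsf{opt}$.*

*Proof:* Any $\ell$ consecutive periods contain fewer than $2\ell$ dyadic intervals of length at least $M$. The light members of a family have volume at most 1. So for each pair $(s,t)$, the light transfers with ranges inside these periods have volume less than $2\ell$.

Suppose that a transfer with $q_i=d$ is unsent after period $d$, and again call transfers urgent if their ranges end by $d$. The transfer is marked by period $d$, so its queue releases urgent volume at least 3 in that period. Take the longest run of periods ending at $d$ in each of which the queue does so, and let $\ell$ be its length.

In the period before the run, if there is one, the queue was inactive or released all its urgent transfers. It therefore carries urgent volume below 1 into the run. The urgent volume released during the run is then below $1+2\ell\le3\ell$, a contradiction.

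We turn to the cost. A queue releases volume below 4 per period, so $X_h\le4n^2\le4M$ in each application of Lemma 10. If a period sends the set $S$, its expected cost is therefore

$$\lesssim\sum_{i\in S}w_i\,c(T_i)+c\Big(\bigcup_{i\in S}T_i\Big)\log n.$$

Every active queue satisfies at least one of the following.

- It contains a transfer marked in this period.
- It releases volume at least 1 in this period.
- It contains a transfer marked earlier, and so released volume at least 3 in the previous period.

All transfers of a queue have the same tree path. Hence the terms $c(\bigcup_{i\in S}T_i)$ sum to at most $2\sum_iw_i\,c(T_i)$ plus the quantity bounded in Lemma 12. Now apply (4) and (8). ∎

*4) Wrapping up:* Superpose the four schedules of Lemmas 3, 9, 11 and 13. This loses a constant factor, and the bound of Lemma 11 dominates.

The algorithm needs only a polynomial number of arithmetic operations, counting powers, roots and rounding. Greedy choices of paths are shortest-path computations. The reservations for shipments have polynomially many breakpoints, so only polynomially many blocks need to be compared. Periods with no arrival, tick or release can be skipped.

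**Theorem 14.** *Fix $\alpha>1$. In the uniform undirected model of Section I-A, there is a randomized online algorithm that meets every deadline and is $O(\log^{\alpha+4}n\log\log n)$-competitive in expected energy against an oblivious adversary. Every transfer follows one path and stops at most once. Transfers with windows of length at most $\omega/\sigma$ do not stop.*

**Corollary 15.** *The same ratio is achievable if both the algorithm and the offline schedule may split transfers over several paths.*

*Proof:* Split each transfer into $M$ equal parts and apply Theorem 14. Suppose that the offline schedule sends volume $f_ew_i$ of transfer $i$ over link $e$. Under the capacities $\lfloor2Mf_e\rfloor$, every $s_i$–$t_i$ cut has capacity at least $2M-m\ge M$. Hence the parts can be given paths, at most $2Mf_e$ of which use $e$.

Give each part on $e$ the offline rate of $i$ on $e$, divided by $Mf_e$. This at most doubles every speed and uses no new slot. The resulting rates need not be causal, but our analysis does not require that of the offline schedule. ∎

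## IV. Conclusion

We have shown that polylogarithmic guarantees for uniform (dis)economies of scale extend to transfers with release times and deadlines, links with wake-up costs, and online arrivals. The ratio depends only on $\alpha$ and the size of the network. One stop per transfer is enough to achieve it, whereas circuits alone can lose a polynomial factor.

We have not tried to optimize the exponent, and the best competitive ratio remains open. It would also be interesting to handle delay penalties in place of deadlines, or limited storage at nodes. Finally, Proposition 1 compares circuits with schedules that stop. For long windows, it leaves open how well one can approximate the best schedule that uses circuits only.
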